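\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal N}
\newcommand{\hs}{\hat\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\overline{s}}
\newcommand{\sd}{\underline{s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Coupling Proof of Optimal Dimension and Stopping\\ in Latent Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Wu, Berthet, Biau, Boyer, Elie and Marion that determines the best latent dimension of a Gaussian latent diffusion model as a function of its stopping time. A one-step coupling shows that a coordinate is worth keeping if its generated standard deviation is below twice the conditional one of the data, and worth discarding if it is above twice the marginal one. This treats exact, diagonal and empirical PCA models together, without the closed form of the Fr\'echet distance, matrix square roots or operator monotonicity. It also gives wider optimality intervals from fewer samples. We further obtain brief proofs of the companion results on low-rank data and on constrained score matching. Two of the original statements need a correction, which we make and show to be necessary.
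\end{abstract}

\section{Introduction}

A Latent Diffusion Model \citep[LDM,][]{rombach} runs a diffusion on compressed data and decodes the result. Its user must choose how many dimensions to keep and when to stop the sampler. \citet{wu} show that these choices are linked. For Gaussian data and linear autoencoders, each latent dimension minimizes the Wasserstein-2 distance to the data on an explicit time interval, and larger dimensions correspond to later intervals. This main result is spread over their Propositions 4.2--4.5. Its most general form, Proposition 4.5, allows an arbitrary covariance whose eigenvalues and eigenvectors are both estimated.

The difficulty in that case is that the true and generated covariances do not commute. The original proof approximates the trace of a nested matrix square root, using operator monotonicity, and then subtracts the approximations for two consecutive dimensions. The errors of all coordinates therefore enter each comparison. We never evaluate the distances. We bound the difference between consecutive dimensions directly, by adding one coordinate to a coupling or removing one from it.

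\paragraph{Contributions and organization.} We prove all the optimality propositions of \citet{wu} from one lemma, without using any of their results.
\begin{itemize}
\item We bound the effect of one more latent coordinate by two scalar quantities. The tools are the Cauchy--Schwarz inequality and Gaussian regression (Section~\ref{sec:setup}).
\item We deduce the main result in a stronger form, Theorem~\ref{thm:main}, whose whole proof is Appendices~\ref{app:lemma} and~\ref{app:main}. For low-rank data, a local improvement argument replaces the original comparison of transition times and improves the probability bound (Section~\ref{sec:main}).
\item For a score with capped weights, a differential inequality replaces the piecewise integration of the variance equation and the case analysis that follows it (Section~\ref{sec:erm}).
\end{itemize}
Two of the original statements are false as printed. Proposition 4.5 has a misprinted sign, and Proposition 5.2 fails for very short horizons, $T\lesssim0.037$. Appendix~\ref{app:corrections} gives the counterexamples.

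\section{Related work}

\paragraph{Diffusion models with Gaussian data.} \citet{pierret} solve the backward dynamics for Gaussian targets and compute the resulting Wasserstein errors. Formula~\eqref{eq:uncapped} below is a special case of their solution, which we rederive. Closest to this paper is \citet{wu}, whose proofs are the only ones we know of for the results considered here. The model, the transition times and the plan of studying the signs of successive differences are theirs. So are the convexity argument of Section~\ref{sec:lowrank} and the use of the variance equation in Section~\ref{sec:erm}. For diagonal covariances at a fixed time their proof is already a short computation, and ours reduces to it.

\paragraph{Triangular couplings.} Building a coupling one coordinate at a time goes back to \citet{rosenblatt} and \citet{knothe}. \citet{muzellec} extend a plan that is optimal on a subspace by coupling the conditional laws, and make this explicit for Gaussians. Our coupling is their Monge--Knothe construction in codimension one. Bounding a transport cost from below through orthogonal marginals is also classical \citep{cuesta}. Our contribution is the observation that, in the empirical PCA basis, the two bounds locate the threshold for keeping a coordinate up to a small relative error.

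\section{Notations and setting}
\label{sec:setup}

This section describes the model and states the lemma on which all the results rest.

\paragraph{Latent diffusion.} The data $X_1,\dots,X_n$ are drawn independently from $p_0=\cN(0,\Sigma)$ on $\R^D$. The variance-preserving diffusion \citep{song} started from $X$ has, at time $t\in[0,T]$, the law of $b_tX+a_tZ$. Here $Z$ is an independent standard Gaussian vector, $a_t^2+b_t^2=1$, and $a$ is continuous and strictly increasing from $a_0=0$ to $a_T<1$.

The model is built from a matrix $\hat\Sigma=\hat O\diag(\hs_1^2,\dots,\hs_D^2)\hat O^\top$, with $\hat O$ orthogonal. This matrix is either $\Sigma$ or an estimator of it. The encoder keeps the first $d$ coordinates in the basis $\hat O$, and the decoder fills in the others with zeros. The sampler is the time reversal of the diffusion started from the encoded $\cN(0,\hat\Sigma)$. Stopped at time $t$ and decoded, it therefore has the law of
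\begin{equation}\label{eq:law}
\hat O\,(r_1Z_1,\dots,r_dZ_d,0,\dots,0)^\top,\qquad r_j=r_j(t)=\sqrt{x+(1-x)\hs_j^2},\qquad x=a_{T-t}^2 .
\end{equation}

\paragraph{Optimality.} The squared Wasserstein-2, or Fr\'echet, distance between two laws is the infimum of $\E\|U-U'\|^2$ over their couplings $(U,U')$. Let $\Delta_{d,t}$ be this quantity for $p_0$ and \eqref{eq:law}. We call $d$ \emph{optimal at time $t$} if it minimizes $\Delta_{d,t}$ over $\{1,\dots,D\}$. This is how ``$d=\arg\min$'' must be read in \citet{wu}, since two dimensions tie at a transition time.

We call $\Delta_{j,t}-\Delta_{j-1,t}$ the \emph{$j$-th increment}. By telescoping, $d$ is optimal if the increments are nonpositive for $2\le j\le d$ and nonnegative for $j>d$. It is the only optimal dimension if these signs are strict.

\paragraph{Crossing times.} Let $\bar a^{-2}$ be the inverse of $t\mapsto a_t^2$, extended by the value $T$ on $(a_T^2,\infty]$. For $z>\hs_j$, set
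\begin{equation}\label{eq:theta}
\theta_j(z)=T-\bar a^{-2}\Big(\frac{z^2-\hs_j^2}{(1-\hs_j^2)_+}\Big),
\end{equation}
where a zero denominator gives $\infty$. Since $r_j^2=\hs_j^2+x(1-\hs_j^2)$,
\begin{equation}\label{eq:cross}
r_j(t)\le z\iff t\ge\theta_j(z),
\end{equation}
and $r_j(t)<z$ when $t>\theta_j(z)$.

The following lemma controls the increments. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:step}
Let $Y$ be a centered Gaussian vector in $\R^D$ and let $r_1,\dots,r_D\ge0$. For $0\le d\le D$, let $F_d$ be the squared Wasserstein-2 distance between the laws of $Y$ and $(r_1Z_1,\dots,r_dZ_d,0,\dots,0)$. Then, for $d\ge1$,
\[
r_d(r_d-2\su_d)\le F_d-F_{d-1}\le r_d(r_d-2\sd_d),
\]
where $\su_d=\Var(Y_d)^{1/2}$ and $\sd_d=\Var(Y_d\mid Y_1,\dots,Y_{d-1})^{1/2}$.
\end{lemma}

We apply it to $Y=\hat O^\top X$, with $X\sim p_0$ independent of the training sample. Orthogonal maps preserve the distance, so $F_d=\Delta_{d,t}$.

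\section{Optimal latent dimension and stopping time}
\label{sec:main}

We start with independent components, for which the two bounds of Lemma~\ref{lem:step} coincide, and then turn to arbitrary covariances, for which they nearly do.

\subsection{Independent components}

Here and in Section~\ref{sec:lowrank}, $\Sigma=\diag(\sigma_1^2,\dots,\sigma_D^2)$ and $\hat O=I_D$. The model uses either the exact variances $\hs_j^2=\sigma_j^2$ or the sample variances $\hs_j^2=\frac1n\sum_iX_{ij}^2$. As $\su_j=\sd_j=\sigma_j$, the lemma reads
\begin{equation}\label{eq:diag}
\Delta_{j,t}-\Delta_{j-1,t}=r_j(r_j-2\sigma_j).
\end{equation}
Set $t_1=0$, $t_{D+1}=T$, and $t_j=\theta_j(2\sigma_j)$ for $2\le j\le D$.

\begin{proposition}\label{prop:diag}
Let $\sigma_1>\dots>\sigma_D>0$. The following holds for the exact variances and, with probability tending to one as $n\to\infty$, for the sample variances. The $\hs_j$ are decreasing, the $t_j$ are well defined and nondecreasing, and each $d$ is optimal at every $t\in[t_d,t_{d+1})$, uniquely so if $t>t_d$.
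\end{proposition}

This is Proposition 4.2 of \citet{wu}. A coordinate becomes useful once the sampler has brought its standard deviation down to twice the true value.

\subsection{Data on a linear subspace}
\label{sec:lowrank}

We now optimize over time as well. Summing \eqref{eq:diag} from $\Delta_{0,t}=\tr\Sigma$ gives $\Delta_{d,t}=\tr\Sigma+\sum_{j\le d}(r_j^2-2\sigma_jr_j)$. This is convex in $x$, because $r_j^2$ is affine and $r_j$ is concave. Its derivative in $x$ is
\begin{equation}\label{eq:g}
g_d(x)=\sum_{j\le d}\Big(1-\frac{\sigma_j}{r_j}\Big)(1-\hs_j^2),
\end{equation}
with $\sigma_j/r_j=0$ if $\sigma_j=0$. Thus $\Delta_{d,t}$ is nonincreasing in $t$ exactly when $g_d(0)\ge0$, which is Proposition 4.1 of \citet{wu}. It is minimal at $t=T-\hat\delta_d$, where $\hat\delta_d$ is the smallest $\delta\in[0,T]$ with $g_d(a_\delta^2)\ge0$, or $T$ if there is none.

\begin{proposition}\label{prop:lowrank}
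Let $\sigma_j=\sigma>0$ for $j\le d_0$ and $\sigma_j=0$ for $j>d_0$, and use the sample variances.
\begin{enumerate}
\item[(i)] With probability at least $1-d_0e^{-2n/5}$, the pair $(d_0,T-\hat\delta_{d_0})$ minimizes $\Delta_{d,t}$ over $\{1,\dots,D\}\times[0,T]$.
\item[(ii)] Let $\eps\in(0,1)$ and let $\hs_k$ be the largest of the $\hs_j$. With probability at least $1-d_0e^{-\eps^2n/8}$, $d_0$ is the only optimal dimension at every $t\in[\theta_k(2\hs_k/\sqrt{1+\eps}),T)$.
\end{enumerate}
\end{proposition}

Part (i) is Proposition 4.3 of \citet{wu}, where the probability is $1-2d_0e^{-n/8}$. Part (ii) is the additional claim in the longer version given in their appendix. Neither part requires the sample variances to be ordered.

\subsection{Extension to arbitrary covariances}

Let now $\Sigma$ be any positive definite matrix, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_D^2$. Order the eigenvalues of $\hat\Sigma$ in the same way. We write $A\preceq B$ when $B-A$ is positive semidefinite.

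\begin{theorem}\label{thm:main}
Assume that
\begin{equation}\label{eq:sandwich}
(1-\eps)\Sigma\preceq\hat\Sigma\preceq(1+\eps)\Sigma
\end{equation}
for some $\eps\in[0,1/2)$. Then $d$ is optimal at every time $t$ such that
\begin{equation}\label{eq:window}
r_d(t)\le2(1-\eps)\hs_d\qquad\text{and}\qquad r_{d+1}(t)\ge2(1+\eps)\hs_{d+1},
\end{equation}
the first condition being omitted for $d=1$ and the second for $d=D$. If the inequalities are strict, no other dimension is optimal.
\end{theorem}

For $\hat\Sigma=\Sigma$ and $\eps=0$, \eqref{eq:cross} shows that \eqref{eq:window} holds on $[t_d,t_{d+1})$. This is Proposition 4.4 of \citet{wu}.

For $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$ and $u\ge0$, the bound \eqref{eq:sandwich} holds with probability at least $1-2e^{-u}$ for
\[
\eps=\eps_u=\frac{8c}{3}\Big(\sqrt{\frac{D+u}{n}}+\frac{D+u}{n}\Big),
\]
where $c$ is a universal constant (Appendix~\ref{app:bounds}). To recover the original intervals, let $S=\sum_j\max(\sigma_j,\sigma_j^2)$ and $\eta=4S\eps_u$. Set $\hat T_1(u)=0$, $\hat t_{D+1}(u)=T$ and, for $2\le j\le D$,
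\[
\hat T_j(u)=\theta_j(z_j^-),\qquad \hat t_j(u)=\theta_j(z_j^+),\qquad z_j^\pm=\hs_j+\sqrt{\hs_j^2\pm\eta}.
\]
The numerators in \eqref{eq:theta} are then $\hs_j^2\pm\eta+2\hs_j(\hs_j^2\pm\eta)^{1/2}$.

\begin{corollary}\label{cor:pca}
With probability at least $1-2e^{-u}$, the following holds for all $d$. If $\eta<\hs_D^2$ and $\hat t_{d+1}(u)>0$, then $d$ is the only optimal dimension at every $t\in[\hat T_d(u),\hat t_{d+1}(u)]$. The same is true if $S$ is defined with $\hs_j$ in place of $\sigma_j$.
\end{corollary}

This is Proposition 4.5 of \citet{wu}, with the sign under the square root in $\hat t_j(u)$ corrected. The two conditions are among their standing assumptions, and both definitions of $S$ occur in their paper. Theorem~\ref{thm:main} is stronger. The condition $\eta<\hs_D^2$ requires $n$ of order $(D+u)S^2/\sigma_D^4$, which is at least $D^3$. The theorem applies once $n$ is a large enough multiple of $D+u$, whatever the spectrum.

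\section{Optimal dimension under constrained score matching}
\label{sec:erm}

The same lemma applies when the score is learned. Let $\Sigma=\diag(\sigma_1^2,\dots,\sigma_D^2)$ with $\sigma_1\ge\dots\ge\sigma_D\ge0$, let $\hs_j^2$ be the sample variances, and take $b_t=e^{-t}$. Following \citet{wu}, consider scores $\xi\mapsto-\diag(m_1,\dots,m_D)\xi$ whose time-dependent weights are bounded by $C>1$. At backward time $t$, the empirical denoising loss is $\sum_j(m_j^2r_j(t)^2-2m_j)$ up to an additive constant. Its minimizer is $m_j(t)=\min(C,r_j(t)^{-2})$, and the sampler is
\[
d\xi_j=(1-2m_j(t))\,\xi_j\,dt+\sqrt2\,dW_j,\qquad \xi(0)\sim\cN(0,I_D),
\]
with $W$ a standard Brownian motion. Its coordinates are independent centered Gaussians. By It\^o's formula, their variances satisfy
\begin{equation}\label{eq:ode}
V_j'=(2-4m_j)V_j+2,\qquad V_j(0)=1.
\end{equation}
Define
\[
d_1=\max\{j:\hs_j^2\ge1/C\},\qquad d_2=\min\{j:4\sigma_j^2\le1/(2C-1)\},
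\]
with $d_1=1$ or $d_2=D$ when the corresponding set is empty.

\begin{proposition}\label{prop:erm}
Assume that $a_T>2-\sqrt3$. With probability at least $1-De^{-\gamma n}$, where $\gamma>0$ depends only on $T$, the distance between $p_0$ and the law of $(\xi_1(T),\dots,\xi_d(T),0,\dots,0)$ is minimized over $\{1,\dots,D\}$ by some $d$ with $d_1\le d\le d_2$.
\end{proposition}

This is Proposition 5.2 of \citet{wu}, which is stated there without a condition on $T$. Our condition holds for all $T\ge0.04$. It cannot be weakened, since the conclusion can fail at every horizon that it excludes (Appendix~\ref{app:corrections}).

\section{Conclusion}

The best latent dimension of a Gaussian LDM is found by comparing, coordinate by coordinate, the generated standard deviation with twice that of the data. When the basis is estimated, the relevant standard deviation lies between a conditional and a marginal one, and both are close to the empirical value. Gaussianity enters Lemma~\ref{lem:step} only through the regression step, which makes that step the natural starting point for other data distributions.

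\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:step}}
\label{app:lemma}

Write $Y_{\le d}=(Y_1,\dots,Y_d)$, and similarly $Y_{<d}$, $Z_{\le d}$ and $Z_{<d}$. Expanding the square gives
\[
F_d=\E\|Y\|^2+\sum_{j\le d}r_j^2-2M_d,\qquad M_d=\sup\,\E\sum_{j\le d}r_jY_jZ_j .
\]
The supremum can be taken over couplings of $Y_{\le d}$ and $Z_{\le d}$, since variables absent from the sum may be dropped, or restored from their conditional law. It remains to show that
\[
M_{d-1}+r_d\sd_d\le M_d\le M_{d-1}+r_d\su_d .
\]
In any coupling, the first $d-1$ terms contribute at most $M_{d-1}$, and the last at most $r_d\su_d$ by Cauchy--Schwarz. This is the upper bound.

Given $Y_{<d}$, the variable $Y_d$ has law $\cN(\beta^\top Y_{<d},\sd_d^2)$ for some fixed vector $\beta$. Take any coupling of $Y_{<d}$ and $Z_{<d}$, draw $Z_d\sim\cN(0,1)$ independently of both, and set
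\[
Y_d=\beta^\top Y_{<d}+\sd_dZ_d .
\]
This is a coupling of $Y_{\le d}$ and $Z_{\le d}$ with $\E[Y_dZ_d]=\sd_d$, which gives the lower bound. \qed

\subsection{Proof of Proposition \ref{prop:diag}}

Suppose that the sequences $(\hs_j^2)$ and $(4\sigma_j^2-\hs_j^2)$ are positive and strictly decreasing. These finitely many strict inequalities hold for the exact variances. By the law of large numbers, they hold for the sample variances with probability tending to one. The ratio $(4\sigma_j^2-\hs_j^2)/(1-\hs_j^2)_+$ is then nonincreasing in $j$, so the $t_j$ are nondecreasing. By \eqref{eq:diag} and \eqref{eq:cross}, for $j\ge2$ the $j$-th increment is positive before $t_j$, nonpositive at $t_j$, and negative afterwards. \qed

\subsection{Proof of Proposition \ref{prop:lowrank}}

Almost surely, $\hs_j>0$ for $j\le d_0$ and $\hs_j=0$ for $j>d_0$. By \eqref{eq:diag}, each increment beyond $d_0$ equals $x$, which is nonnegative, and positive if $t<T$.

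(i) By \eqref{eq:chernoff} and a union bound, with the stated probability $\hs_j^2<3\sigma^2$ for all $j$. By continuity, $\Delta$ has a minimizer $(d,t)$, and we may take $d\le d_0$. Suppose that $d<d_0$. The next increment is nonnegative, so
\[
x+(1-x)\hs_{d+1}^2\ge4\sigma^2 .
\]
The left side is less than $x+3\sigma^2$, so $x>\sigma^2$. It is also a weighted average of $1$ and a number below $3\sigma^2$, so $4\sigma^2\le1$. Hence $r_j\ge\sqrt x>\sigma$ and $\hs_j<1$ for all $j\le d$. By \eqref{eq:g}, $g_d(x)>0$, so a slightly smaller $x$ lowers the distance. This contradiction shows that $d=d_0$, and $T-\hat\delta_{d_0}$ is a best time for that dimension.

(ii) By \eqref{eq:chernoff} and a union bound, with the stated probability $\hs_k^2<(1+\eps)\sigma^2$. On the given interval, \eqref{eq:cross} yields $r_j\le r_k\le2\hs_k/\sqrt{1+\eps}<2\sigma$. The increments are thus negative up to $d_0$ and positive beyond it. \qed

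\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

For $Y=\hat O^\top X$, assumption \eqref{eq:sandwich} says that, for every $v\in\R^D$,
\[
\frac1{1+\eps}\sum_iv_i^2\hs_i^2\le\Var(v^\top Y)\le\frac1{1-\eps}\sum_iv_i^2\hs_i^2 .
\]
Apply the upper bound to $Y_j$. Apply the lower bound to the regression residual $Y_j-\beta^\top Y_{<j}$, which has variance $\sd_j^2$ and coefficient $v_j=1$. As $\eps<1/2$, we get
\[
(1-\eps)\hs_j\le\frac{\hs_j}{\sqrt{1+\eps}}\le\sd_j\le\su_j\le\frac{\hs_j}{\sqrt{1-\eps}}\le(1+\eps)\hs_j .
\]
The ratio $r_j/\hs_j=(1-x+x/\hs_j^2)^{1/2}$ is nondecreasing in $j$. So \eqref{eq:window} gives $r_j\le2\sd_j$ for $2\le j\le d$, and $r_j\ge2\su_j$ for $j>d$. By Lemma~\ref{lem:step}, the increments are nonpositive in the first range and nonnegative in the second. These signs are strict if \eqref{eq:window} is strict. \qed

\subsection{Proof of Corollary \ref{cor:pca}}

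We may assume $D\ge2$. Work on the event where \eqref{eq:sandwich} holds with $\eps=\eps_u>0$, and let $j\ge2$. With either definition, $S\ge\tr\hat\Sigma/(1+\eps)\ge2\hs_j^2/(1+\eps)$. So $\rho=\eta/\hs_j^2$ satisfies $8\eps/(1+\eps)\le\rho<1$, which forces $\eps<1/7$ and then $\rho\ge7\eps$. Therefore
\[
\frac{z_j^-}{\hs_j}=1+\sqrt{1-\rho}\le2-\frac\rho2<2(1-\eps),\qquad
\frac{z_j^+}{\hs_j}=1+\sqrt{1+\rho}\ge2+\frac\rho3>2(1+\eps).
\]
On the stated interval, \eqref{eq:cross} gives $r_d\le z_d^-$ if $d>1$, and $r_{d+1}\ge z_{d+1}^+$ if $d<D$. At the right endpoint, the latter follows by continuity from earlier times, since $\hat t_{d+1}(u)>0$. Thus \eqref{eq:window} holds strictly. \qed

\subsection{Proof of Proposition \ref{prop:erm}}

Let $\kappa=(1+a_T^2)/(2a_T)$. The assumption on $T$ means that $\kappa<2$. By \eqref{eq:chernoff} and a union bound, with the stated probability $\kappa\hs_j\le2\sigma_j$ for all $j$. Lemma~\ref{lem:step}, applied to the standard deviations $V_j(T)^{1/2}$, shows that the $j$-th increment has the sign of $V_j(T)-4\sigma_j^2$. It suffices to show that this is positive for $j\ge d_2$ and nonpositive for $j\le d_1$, which also forces $d_1\le d_2$. Each claim is needed only when the set defining that index is nonempty.

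\emph{Coordinates $j\ge d_2$.} Let $\ell=1/(2C-1)<1$. Since $m_j\le C$, \eqref{eq:ode} gives $(V_j-\ell)'\ge(2-4C)(V_j-\ell)$. So $V_j-\ell$ stays positive, and $V_j(T)>\ell\ge4\sigma_j^2$.

\emph{Coordinates $j\le d_1$.} Suppose first that $y=\hs_j^2\ge1/C$. Then $v(t)=r_j(t)^2=1-(1-y)e^{-2(T-t)}$ is at least $\min(1,y)\ge1/C$, so $m_j=1/v$. As $v'=2v-2$, the function $v$ solves the differential equation in \eqref{eq:ode}, and $e^{-2t}v^2$ solves its homogeneous part. Hence $V_j=v+(1-v(0))e^{-2t}v^2/v(0)^2$. Using $(p+q)^2\ge4pq$, we obtain
\begin{equation}\label{eq:uncapped}
\frac{V_j(T)}{y}=1+\frac{b_T^4\,y(1-y)}{\big(y+a_T^2(1-y)\big)^2}\le1+\frac{b_T^4}{4a_T^2}=\kappa^2,
\end{equation}
so $V_j(T)\le4\sigma_j^2$. If instead $\hs_j^2<1/C\le\hs_{d_1}^2$, then $m_j\ge m_{d_1}$. Comparison in \eqref{eq:ode} gives $V_j(T)\le V_{d_1}(T)\le4\sigma_{d_1}^2\le4\sigma_j^2$. \qed

\section{Discussion of the two corrections}
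\label{app:corrections}

Nothing in this section is used in the proofs above.

\paragraph{The sign in $\hat t_j(u)$.} \citet{wu} print the numerator of $\hat t_j(u)$ as $\hs_j^2+\eta+2\hs_j(\hs_j^2-\eta)^{1/2}$. Their proof details the other endpoint only, and the symmetric computation gives $+\eta$ under the root, as in Corollary~\ref{cor:pca}.

To see that the printed version fails, take $D=2$ and $\Sigma=\diag(1,\sigma_2^2)$ with $0<4\sigma_2^2<a_T^2$. Fix $u>\log4$ and let $n\to\infty$, so that their standing assumptions hold with probability tending to one. The printed interval for $d=1$ ends at $\theta_2(z)$, where
\[
z^2=4\hs_2^2-\Big(\hs_2-\sqrt{\hs_2^2-\eta}\Big)^2<4\hs_2^2 .
\]
The smallest eigenvalue $\hs_2^2$ is at most $\hat\Sigma_{22}$, which is below $\sigma_2^2$ with probability tending to $1/2$. Moreover, $\sd_2\ge\sigma_2$, because $\sd_2^2=\Var(v^\top Y)$ for some $v$ with $\|v\|\ge1$. On this event, $r_2\le z<2\sd_2$ at time $\theta_2(z)$, so dimension $2$ is strictly better by Lemma~\ref{lem:step}. The failure probability thus eventually exceeds $2e^{-u}$.

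\paragraph{The horizon in Proposition \ref{prop:erm}.} Suppose that $a_T\le2-\sqrt3$, so that $\kappa\ge2$. Let $h(y)$ be the ratio in \eqref{eq:uncapped}. It attains its maximum $\kappa^2$ at $y_0=a_T^2/(1+a_T^2)$. Hence $yh(y)$ has derivative $\kappa^2>0$ at $y_0$, and exceeds $4y_0$ on some interval $(y_0,y_1)$.

Take $D=2$, $\Sigma=\diag(1,y_0)$ and $C=2/y_0$. With probability tending to $1/2$, $\hs_2^2\in(y_0,y_1)$. Then $d_1=d_2=2$, but $V_2(T)>4\sigma_2^2$, so the only optimal dimension is $1$.

\section{Concentration bounds}
\label{app:bounds}

We use two standard estimates. First, if $\hs^2$ is the mean of the squares of $n$ independent $\cN(0,\sigma^2)$ variables, with $\sigma>0$, then for $\eps>0$,
\begin{equation}\label{eq:chernoff}
\PP\big[\hs^2\ge(1+\eps)\sigma^2\big]\le\exp\Big(-\frac n2\big(\eps-\log(1+\eps)\big)\Big).
\end{equation}
This is Markov's inequality with $\E e^{\lambda\chi_n^2}=(1-2\lambda)^{-n/2}$ and $2\lambda=\eps/(1+\eps)$. The right side is at most $e^{-\eps^2n/8}$ for $\eps\le1$, and at most $e^{-2n/5}$ for $\eps=2$.

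Second, there is a universal constant $c$ such that, for independent standard Gaussian vectors $G_1,\dots,G_n$ in $\R^D$ and $u\ge0$, with probability at least $1-2e^{-u}$,
\[
\Big\|\frac1n\sum_{i=1}^nG_iG_i^\top-I_D\Big\|_{\mathrm{op}}\le\frac{8c}{3}\Big(\sqrt{\frac{D+u}{n}}+\frac{D+u}{n}\Big)
\]
\citep[Theorem 4.6.1]{vershynin}. Taking $G_i=\Sigma^{-1/2}X_i$ gives \eqref{eq:sandwich} with $\eps=\eps_u$. The same estimate defines $\eps_u$ in \citet{wu}.

\end{document}
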